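\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\B{\mathbf{B}}
\def\dist{{\rm dist}}

\title{A short proof of support recovery by the Christoffel function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre and Pauwels proved that suitable superlevel sets of the Christoffel function converge to the support of the measure in Hausdorff distance, and that their boundaries converge as well. We give a short, self-contained proof, with the same hypotheses, degrees and thresholds. It uses no explicit orthogonal polynomials, no Chebyshev polynomials and no estimates of factorials. Inside the support, the required bound comes from averaging over a ball and then translating that ball. The proof also shows that any degrees $d_k$ and thresholds $\alpha_k$ with $\alpha_k\to0$ and $\alpha_k^{1/d_k}\to1$ will do.
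\end{abstract}

\section{Introduction}

The point of this note is that one can prove that the Christoffel function recovers the support of a measure without computing any Christoffel function, not even that of a ball or an interval.

Let $\mu$ be a probability measure on a compact set $S\subset\R^p$ which is the closure of its interior, with a density bounded away from zero. Let $\Lambda_{\mu,d}$ be its Christoffel function of degree $d$, and let $s(d)$ be the dimension of the space of polynomials of degree at most $d$. The main theorem of Lasserre and Pauwels \cite[Theorems 3.9 and 3.12]{LP} gives explicit degrees $d_k$ and thresholds $\alpha_k$ such that the sets $S_k=\{s(d_k)\Lambda_{\mu,d_k}\geq\alpha_k\}$ satisfy $S_k\to S$ and $\partial S_k\to\partial S$ in Hausdorff distance.

Their proof estimates $\Lambda_{\mu,d_k}$ at a distance $\delta_k\to0$ from $\partial S$, where the constants must match those in the threshold. We work at a fixed distance from $\partial S$. There it suffices to know that $s(d)\Lambda_{\mu,d}$ is bounded away from zero inside $S$ and decays geometrically outside $S$. Each of these facts takes a few lines.

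\subsection*{Contributions}

I. We prove the theorem of Lasserre and Pauwels from the definitions. The table shows what becomes of each ingredient of their argument.

\begin{center}
\begin{tabular}{l|p{4.3cm}|p{4.1cm}}
 & In \cite{LP} & Here\\\hline
Inside $S$ & Results of Bos \cite{Bos} on the reproducing kernel of the ball & A minimum is at most an average; a translation\\\hline
Outside $S$ & Chebyshev needle polynomial \cite{KL} and its growth & A power of a quadratic\\\hline
Size of $s(d)$ & Stirling's formula with explicit remainder & $s(d)\leq(d+1)^p$\\\hline
Hausdorff limits & Four one-sided estimates, two of them by subsequences & One inclusion and one finite cover of $\partial S$
\end{tabular}
\end{center}

II. We isolate what is needed of the degrees and thresholds: $\alpha_k$ should tend to zero, but not exponentially fast in $d_k$. Thus one may take $d_k=k$ and $\alpha_k=1/k$, with no information on the diameter of $S$, its volume or the density.

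For completeness we also give a short proof of the other main result of \cite{LP}, the uniform consistency of the empirical Christoffel function. That argument is essentially known.

\subsection*{Comparison with existing literature on the Christoffel function}

The delicate point is the pointwise lower bound inside $S$. It prevents $S_k$ from having small holes, which would destroy the convergence of the boundaries. In \cite{LP} it is imported from \cite{Bos}. Vu, Bachoc and Pauwels \cite{VBP} obtain finite sample rates for smooth supports, and their interior bound (Lemma A.3) rests on the same estimate. Prymak \cite[Section 2]{Pr} gives a more elementary treatment of the ball, based on Bernstein's inequality and, near the center, on earlier estimates for model domains. The monograph \cite{LPP} is a general reference for the subject.

Two works avoid model domains, but reach different conclusions. Marx, Pauwels, Weisser, Henrion and Lasserre \cite[Section 4.1]{MPWHL} apply Markov's inequality to the diagonal of a regularized kernel. This bounds the mass missed by the level set, but does not exclude holes. Bentancur, Henrion and Velasco \cite[Theorem 1]{BHV} prove elementary interior and exterior bounds for a \emph{mollified} kernel. Their interior bound involves the $L^2$ norm of the mollifier, so it does not pass to point evaluation.

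The individual devices below have precedents. Lemma \ref{lem:in} is the $p$-dimensional form of the averaging and shifting argument used on the real line by Borwein and Erd\'elyi \cite{BE1,BE2} for Nikolskii inequalities. The polynomial in Lemma \ref{lem:out} is Landau's classical kernel, which already replaces the needle polynomial in \cite{BHV}. The covering argument is of a standard kind in set estimation, see e.g.\ \cite{CR}. The proof of Theorem \ref{th:emp} follows the relative error approach of \cite{VBP} and \cite[Lemma 1]{MPWHL}. What is new, to our knowledge, is the use of the shifting argument for support recovery, and the observation that these crude bounds suffice for the very thresholds of \cite{LP}.

\subsection*{Organisation of the paper}

Section \ref{sec:not} fixes notation and Section \ref{sec:main} states the theorems. After a brief conclusion, Section \ref{sec:app} gives the proofs, which invoke none of the works cited above.

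\section{Notation, definitions and preliminary results}
\label{sec:not}

\subsubsection*{Sets and measures}
We write $\B_r(\x)$ for the closed Euclidean ball in $\R^p$ with center $\x$ and radius $r$. Lebesgue measure is $\lambda$, its restriction to $A$ is $\lambda_A$, and $\mu_A=\lambda_A/\lambda(A)$. The symmetric difference of $A$ and $A'$ is $A\triangle A'$, and their Hausdorff distance is
\[
d_H(A,A')=\max\Big\{\sup_{\x\in A}\dist(\x,A'),\ \sup_{\x\in A'}\dist(\x,A)\Big\}.
\]
Recall that a connected set which meets both $A$ and its complement meets $\partial A$.

\subsubsection*{Orthonormal polynomials}
The space $\R[X]_d$ of polynomials in $p$ variables of degree at most $d$ has dimension $s(d)=\binom{p+d}{d}\leq(d+1)^p$. Let $\nu$ be a finite measure with compact support such that $\int Q^2d\nu>0$ for every nonzero $Q\in\R[X]_d$. This says that the moment matrix $\mathbf{M}_d(\nu)$ is invertible, and it holds if the support of $\nu$ contains a ball. Take any basis $q_1,\ldots,q_{s(d)}$ of $\R[X]_d$ orthonormal in $L^2(\nu)$, and put $\kappa_{\nu,d}(\y)=\sum_jq_j(\y)^2$. Then
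\begin{align}
\int\kappa_{\nu,d}\,d\nu&=s(d),\label{eq:trace}\\
Q(\y)^2&\leq\kappa_{\nu,d}(\y)\int Q^2\,d\nu\qquad(Q\in\R[X]_d,\ \y\in\R^p).\label{eq:cs}
\end{align}
The first relation holds because each $q_j$ has norm one. The second is the Cauchy--Schwarz inequality for the expansion of $Q$ in the basis, with equality for $Q=\sum_jq_j(\y)q_j$.

\section{The Christoffel function and support recovery}
\label{sec:main}

\subsection{The Christoffel function}

For a probability measure $\mu$ with compact support, set
\begin{equation}\label{eq:def}
\Lambda_{\mu,d}(\x)=\inf\Big\{\int P^2\,d\mu:\ P\in\R[X]_d,\ P(\x)=1\Big\}.
\end{equation}
When $\mathbf{M}_d(\mu)$ is invertible, \eqref{eq:cs} and its equality case give $\Lambda_{\mu,d}=1/\kappa_{\mu,d}$, which is the definition used in \cite{LP}. Given positive integers $d_k$ and positive numbers $\alpha_k$, we study the sets
\begin{equation}\label{eq:Sk}
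S_k=\{\x\in\R^p:\ s(d_k)\,\Lambda_{\mu,d_k}(\x)\geq\alpha_k\}.
\end{equation}

\subsection{When $\mu$ is the uniform measure}

\subsubsection*{Threshold and asymptotics}

\begin{assumption}\label{ass:S}\hfill
\begin{itemize}
\item[(a)] The set $S\subset\R^p$ is nonempty, compact and equal to the closure of its interior. Its diameter is $D$.
\item[(b)] A constant $c>0$ and positive numbers $\delta_k$ decreasing to $0$ are given. The degree $d_k$ is the least positive integer for which
\begin{equation}\label{eq:dk}
2^{3-\frac{\delta_kd_k}{\delta_k+D}}\,d_k^p\Big(\frac ep\Big)^p\exp\Big(\frac{p^2}{d_k}\Big)\leq\alpha_k,
\end{equation}
where
\begin{equation}\label{eq:ak}
\alpha_k=c\,\delta_k^p\,\frac{(d_k+1)(d_k+2)(d_k+3)}{(d_k+p+1)(d_k+p+2)(2d_k+p+6)}.
\end{equation}
\end{itemize}
\end{assumption}

Such an integer exists: as the degree grows with $\delta_k$ fixed, the left side of \eqref{eq:dk} tends to $0$ and the right side to $c\delta_k^p/2$. The following statement is \cite[Theorem 3.9]{LP} when $c=\omega_p/\lambda(S)$, where $\omega_p$ is the area of the unit sphere of $\R^{p+1}$.

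\begin{thm}\label{th:unif}
Under Assumption \ref{ass:S}, the sets \eqref{eq:Sk} formed with $\mu=\mu_S$ satisfy
\begin{equation}\label{eq:conv}
d_H(S_k,S)\to0\quad\mbox{and}\quad d_H(\partial S_k,\partial S)\to0\qquad(k\to\infty).
\end{equation}
\end{thm}

\subsubsection*{Extension to more general measures and thresholds}

\begin{assumption}\label{ass:mu}
The probability measure $\mu$ satisfies $\mu(S)=1$ and $\mu\geq w_-\lambda_S$ for some constant $w_->0$.
\end{assumption}

\begin{thm}\label{th:dens}
Under Assumptions \ref{ass:S} and \ref{ass:mu}, the sets \eqref{eq:Sk} satisfy \eqref{eq:conv}.
\end{thm}

With $c=w_-\omega_p$ this gives \cite[Theorem 3.12]{LP}.\footnote{That theorem is printed with $\Lambda_{\mu_S,d_k}$ in the definition of $S_k$, while its proof concerns $\Lambda_{\mu,d_k}$. Since $c$ is arbitrary here, both readings are covered.} We deduce both theorems from the next one.

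\begin{thm}\label{th:gen}
Let $S$ and $\mu$ satisfy Assumptions \ref{ass:S}(a) and \ref{ass:mu}. Let $d_k$ be any positive integers and $\alpha_k$ any positive numbers such that
\begin{equation}\label{eq:window}
\alpha_k\to0\qquad\mbox{and}\qquad\alpha_k^{1/d_k}\to1.
\end{equation}
Then the sets \eqref{eq:Sk} satisfy \eqref{eq:conv}.
\end{thm}

\begin{rem}
The intermediate estimates of \cite{LP} are sharper than ours. For the thresholds used there, they place $S_k\triangle S$ within distance $\delta_k$ of $\partial S$ for every $k$. This is useful for rates, but it is not part of the theorems, and we do not reprove it.
\end{rem}

\subsection{Discrete approximation}

The other main result of \cite{LP}, Theorem 3.13 there, concerns a fixed degree and a growing sample.

\begin{thm}\label{th:emp}
Let $\mu$ be a compactly supported probability measure with $\mathbf{M}_d(\mu)$ invertible. Let $\mu_n$ be the empirical measure of the first $n$ terms of an i.i.d.\ sequence $(X_i)$ with law $\mu$. Then, almost surely,
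\[
\sup_{\x\in\R^p}|\Lambda_{\mu_n,d}(\x)-\Lambda_{\mu,d}(\x)|\to0\qquad(n\to\infty).
\]
\end{thm}

\section{Conclusion}

Support recovery rests on two elementary properties of polynomials. Translation invariance of $\R[X]_d$ turns the average bound \eqref{eq:trace} into a pointwise bound inside $S$. Taking powers gives geometric decay outside $S$. The gap between the two is wide enough for every threshold satisfying \eqref{eq:window}, including that of Lasserre and Pauwels.

\section{Appendix}
\label{sec:app}

\subsection{Proof of Theorems \ref{th:unif}, \ref{th:dens} and \ref{th:gen}}

In both lemmas, $S$ and $\mu$ satisfy Assumptions \ref{ass:S}(a) and \ref{ass:mu}, $r>0$ and $d\geq1$.

\subsubsection{Lower bound inside $S$}

\begin{lem}\label{lem:in}
If $\B_r(\x)\subseteq S$, then $s(d)\Lambda_{\mu,d}(\x)\geq w_-\lambda(\B_{r/2}(0))$.
\end{lem}

\begin{proof}
Let $B=\B_{r/2}(0)$ and let $\y$ minimize $\kappa_{\lambda_B,d}$ on $B$. By \eqref{eq:trace}, $\kappa_{\lambda_B,d}(\y)\leq s(d)/\lambda(B)$. Translate $B$ so that $\y$ lands on $\x$. The resulting ball $B'=B+\x-\y$ contains $\x$ and has diameter $r$, so $B'\subseteq S$. If $P\in\R[X]_d$ and $P(\x)=1$, then \eqref{eq:cs} applied to $Q=P(\,\cdot+\x-\y)$ gives
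\[
1=Q(\y)^2\leq\frac{s(d)}{\lambda(B)}\int_BQ^2\,d\lambda=\frac{s(d)}{\lambda(B)}\int_{B'}P^2\,d\lambda\leq\frac{s(d)}{w_-\lambda(B)}\int P^2\,d\mu.
\]
Take the infimum over $P$.
\end{proof}

\subsubsection{Upper bound outside $S$}

\begin{lem}\label{lem:out}
If $\dist(\x,S)\geq r$, then $\Lambda_{\mu,d}(\x)\leq\theta^{d-1}$, where $\theta=1-\frac{r^2}{(r+D)^2}\in(0,1)$.
\end{lem}

\begin{proof}
Let $t=\dist(\x,S)$ and $h(\z)=1-\|\z-\x\|^2/(t+D)^2$. For $\z\in S$ we have $t\leq\|\z-\x\|\leq t+D$, so $0\leq h(\z)\leq1-t^2/(t+D)^2\leq\theta$. Since $h(\x)=1$, we may take $P=h^{\lfloor d/2\rfloor}$ in \eqref{eq:def}, and $\int P^2d\mu\leq\theta^{2\lfloor d/2\rfloor}\leq\theta^{d-1}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:gen}}

\begin{proof}
Since $\log\alpha_k\to-\infty$ and $(\log\alpha_k)/d_k\to0$, we have $d_k\to\infty$. Put $T_r=\{\x:\dist(\x,\partial S)\leq r\}$. We claim that, for every $r>0$,
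\begin{equation}\label{eq:tube}
S_k\triangle S\subseteq T_r\quad\mbox{for all large }k.
\end{equation}
If $\x\notin T_r$, the ball $\B_r(\x)$ misses $\partial S$, so it lies in $S$ or in the complement of $S$. In the first case, Lemma \ref{lem:in} gives $\x\in S_k$ as soon as $\alpha_k\leq w_-\lambda(\B_{r/2}(0))$. In the second case, Lemma \ref{lem:out} gives $\x\notin S_k$ as soon as $(d_k+1)^p\theta^{d_k-1}<\alpha_k$. Neither condition involves $\x$. The first holds for large $k$ because $\alpha_k\to0$. So does the second, because the $d_k$-th roots of its two sides tend to $\theta<1$ and to $1$. This proves \eqref{eq:tube}.

Now fix $r>0$. Cover $\partial S$ by finitely many open balls $U_i$ of radius $r$ centered on $\partial S$. Each $U_i$ contains a point $\mathbf{b}_i\notin S$ and, as $S={\rm cl}({\rm int}(S))$, a point $\mathbf{a}_i\in{\rm int}(S)$. Choose $r'\in(0,r]$ so that none of these finitely many points lies in $T_{r'}$. By \eqref{eq:tube}, for all large $k$ the sets $S_k$ and $S$ coincide on the open set $\R^p\setminus T_{r'}$. For such $k$:
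\begin{itemize}
\item This open set contains no point of $\partial S$, hence no point of $\partial S_k$. So every point of $\partial S_k$ is within $r$ of $\partial S$.
\item We have $\mathbf{a}_i\in S_k$ and $\mathbf{b}_i\notin S_k$, so each $U_i$ meets $\partial S_k$. So every point of $\partial S$ is within $2r$ of $\partial S_k$.
\item Every point of $S_k\triangle S$ is within $r$ of $\partial S\subseteq S$, hence within $3r$ of $\partial S_k\subseteq{\rm cl}(S_k)$.
\end{itemize}
Thus $d_H(\partial S_k,\partial S)\leq2r$ and $d_H(S_k,S)\leq3r$ for all large $k$. Since $r$ was arbitrary, \eqref{eq:conv} follows.
\end{proof}

\subsubsection{Proof of Theorems \ref{th:unif} and \ref{th:dens}}

\begin{proof}
The measure $\mu_S$ satisfies Assumption \ref{ass:mu} with $w_-=1/\lambda(S)$, so for both theorems it suffices to check \eqref{eq:window}. The fraction in \eqref{eq:ak} is at most $1$, hence $\alpha_k\leq c\delta_k^p\to0$. With $u=p/d_k$, inequality \eqref{eq:dk} reads
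\[
\alpha_k\geq8e^p\,(e^u/u)^p\;2^{-\delta_kd_k/(\delta_k+D)}.
\]
Since $e^u\geq u$, we get $1\geq\alpha_k^{1/d_k}\geq2^{-\delta_k/(\delta_k+D)}$ for large $k$, and so $\alpha_k^{1/d_k}\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:emp}}

\begin{proof}
Let $(q_j)$ be a basis of $\R[X]_d$ orthonormal in $L^2(\mu)$. Let $\varepsilon_n$ be the operator norm of the matrix $\big(\int q_iq_j\,d\mu_n\big)_{i,j}-I$. By the strong law of large numbers, $\varepsilon_n\to0$ almost surely. Expanding $P\in\R[X]_d$ in the basis gives
\[
(1-\varepsilon_n)\int P^2\,d\mu\leq\int P^2\,d\mu_n\leq(1+\varepsilon_n)\int P^2\,d\mu.
\]
Once $\varepsilon_n<1$, taking infima over $P(\x)=1$ yields, for all $\x\in\R^p$,
\[
|\Lambda_{\mu_n,d}(\x)-\Lambda_{\mu,d}(\x)|\leq\varepsilon_n\Lambda_{\mu,d}(\x)\leq\varepsilon_n,
\]
where the last step uses $P=1$ in \eqref{eq:def}.\footnote{The supremum in the theorem is also measurable. Indeed $\Lambda_{\mu_n,d}(\x)=\inf_{P\in\R[X]_d}\frac1n\sum_i(1+P(X_i)-P(\x))^2$, so $g=\Lambda_{\mu_n,d}-\Lambda_{\mu,d}$ is upper semicontinuous jointly in the sample and $\x$. As functions of the sample, $\sup_\x(-g)$ is then lower semicontinuous and $\max_{\|\x\|\leq m}g$ is upper semicontinuous for each integer $m\geq1$. The supremum of these countably many Borel functions is $\sup_\x|g|$.}
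\end{proof}

\end{document}
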